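# Sparse Thermal Min-Max Games: The Sharp Limit of the Gaussian Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermal min-max games model bounded rationality by giving each player a temperature. Their typical-case theory was developed for Gaussian payoffs, and its extension to sparse interactions was left open. We determine how far it extends for random win–lose–draw games, whose entries are independent fair signs with probability $p\le 1/2$ and zero otherwise. We assume uniform priors, a fixed aspect ratio, and a mean degree that diverges, however slowly. At every fixed pair of temperatures, the payoff equals, to leading order, that of the Gaussian game with the same variance, clipped at explicit levels. A player's level applies precisely when that player has a pure action that never loses. If the aspect ratio differs from one and the smaller action set has size $n$, this gives a sharp threshold at $2\log n$ nonzero entries per action in that set. Above it, the free energy, payoff and Nash value are those of the Gaussian game. Below it, the Nash value is exactly zero with high probability, and the Gaussian payoff is wrong at leading order at low temperature.

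## 1 Introduction

Random matrix games are a standard model of typical strategic conflict. With Gaussian entries, their value has been studied by the replica method [2] and by Gaussian comparison [3]. Ichikawa [1] extended this picture to boundedly rational players. In a *thermal min-max game*, a leader samples a mixed strategy at one temperature, and a follower samples a response at another. That paper derives replica predictions for Gaussian payoffs and lists sparse interactions among the ensembles to which the theory might extend.

However, matching the variance is not enough. In a sparse game most pairs of actions produce a draw, and some action may never lose. One such action constrains the value of the whole game, because a player can put all of their weight on it. Standard replacement arguments do not see this effect, since they require the weights to be spread out.

A second difficulty is to rule out other obstructions. Near the density at which the last never-losing action disappears, there remain actions that lose to only one or two replies. There are also exponentially many small groups of actions that a player could combine. The opponent must guard against all of them at once, at negligible cost in payoff and in entropy.

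This paper shows that a never-losing action is the only obstruction and computes its effect. For example, suppose the leader has $N$ actions and the follower has $M$, with $N/M\to\gamma<1$. Up to an error $o(N)$,

$$
\text{sparse payoff}=\begin{cases}\min\{\text{Gaussian payoff},\ N/\beta_{\min}\}&\text{if some action of the leader never loses},\\ \text{Gaussian payoff}&\text{otherwise.}\end{cases}
$$

**Contributions.** For sparse sign payoffs with diverging mean degree and uniform priors, we prove the following.

- **A clipping law at all temperatures.** We express the free energy, payoff and Nash value through their Gaussian counterparts, to leading order (Theorem 5.1 and Corollary 5.2).
- **A sharp lower bound on the density.** For $\gamma\ne1$, the Gaussian theory holds at all temperatures above mean degree $2\log n$ and fails at low temperature below it. We also determine the probability of failure in the critical window. For $\gamma=1$, any diverging degree suffices (Corollary 5.3).

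## 2 Problem Setting

**Thermal Min-Max Game.** We use the model of [1] with uniform priors. Write $a=\beta_{\min}$ and $b=\beta_{\max}$, and let

$$
\mathcal X_N=\{x\in\mathbb R_+^N:\|x\|_1=N\},\qquad \mathcal Y_M=\{y\in\mathbb R_+^M:\|y\|_1=M\}.
$$

These simplices carry Lebesgue measure in all coordinates but one. For $A\in\mathbb R^{N\times M}$, set

$$
\phi(h)=\frac1b\log\int_{\mathcal Y_M}e^{b\,h\cdot y}dy,\qquad F(A)=-\frac1a\log\int_{\mathcal X_N}e^{-a\phi(A^\top x)}dx .
$$

The leader draws $X$ with density proportional to $e^{-a\phi(A^\top x)}$. The follower then draws $Y$ with density proportional to $e^{bX^\top Ay}$. We study three quantities:

- the free energy $F(A)$;
- the payoff $\mathcal E(A)$, which is the mean of $X^\top AY$ for the given $A$;
- the Nash value $V(A)=\min_{\mathcal X_N}\max_{\mathcal Y_M}x^\top Ay$.

**Payoff Ensembles.** Let $L=\sqrt{NM}$ and fix $\sigma>0$. The Gaussian matrix $G$ has independent $\mathcal N(0,\sigma/L)$ entries, as in [1]. The sparse matrix $W$ is independent of $G$ and has independent entries

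$$
W_{ij}=\begin{cases}\pm\sqrt{\sigma/d}&\text{with probability }p/2\text{ each},\\0&\text{with probability }1-p,\end{cases}\qquad d=pL .
$$

The two ensembles have the same mean and variance. A row is **safe** if it has no positive entry, and a column is **safe** if it has no negative entry. These are the pure actions that never lose.

**Thermodynamic Limit.** Throughout, $a,b,\sigma$ are fixed and

$$
N,M\to\infty,\qquad N/M\to\gamma\in(0,\infty),\qquad p\le\tfrac12,\qquad d\to\infty. \tag{1}
$$

"Whp" means with probability tending to one, and $o_P,O_P$ denote orders in probability. An estimate holds *on an event* if it holds after the error is multiplied by the indicator of that event. Inequalities involving vectors are coordinatewise. The constants $c,C>0$ may depend on $a,b,\sigma,\gamma$ and on the parameters $\ell,m$ introduced in Section 4.

## 3 Payoff Bounds for Arbitrary Games

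The clipping levels come from a deterministic property of the model.

**Proposition 3.1.** *For every matrix $A$ and every $s>0$, we have $s\,\partial_sF(sA)=\mathcal E(sA)$ and $|\partial_s^2F(sA)|\le CL/s^2$. As $s$ increases to infinity,*

$$
\frac1s\Big(\mathcal E(sA)-\frac{N-1}{a}\Big)\uparrow V(A),\qquad \frac1s\Big(\mathcal E(sA)+\frac{M-1}{b}\Big)\downarrow V(A). \tag{2}
$$

*In particular,*

$$
V(A)-\frac{M-1}{b}\le\mathcal E(A)\le V(A)+\frac{N-1}{a}. \tag{3}
$$

A safe row gives $V(A)\le0$, so it caps the payoff at $(N-1)/a$. A safe column gives the floor $-(M-1)/b$. The main theorem says that sparse games depart from Gaussian ones only as far as these bounds force them to.

## 4 Comparison Framework

We allow each player to move weight to an outside option. The leader's option costs $\ell$ per unit of weight, and the follower's option pays $m$ per unit. Let $\Sigma_N=\{x\in\mathbb R_+^N:\|x\|_1\le N\}$, and define

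$$
\Pi(t)=\ell(N-t)-\frac2a\log(N-t)\quad(t<N),\qquad \Pi(t)=+\infty\quad(t\ge N).
$$

The logarithmic term only smooths the boundary. For weight caps $K,K'\in[1,\infty]$, put

$$
\varphi_{K'}(h)=\frac1b\log\int_{\Sigma_M\cap[0,K']^M}e^{b[h\cdot y+m(M-\|y\|_1)]}dy,
$$

$$
\Gamma_{K,K'}(A)=-\frac1a\log\int_{[0,K]^N}e^{-a[\Pi(\|x\|_1)+\varphi_{K'}(A^\top x)]}dx .
$$

Write $F_{\ell,m}=\Gamma_{\infty,\infty}$ for the game without caps. The first step identifies when the options are useless.

**Lemma 4.1.** *Fix $\ell,m\in\mathbb R$. If $\max_{ij}|A_{ij}|\le L$ and*

$$
mM-\frac{M-1}{b}\le\mathcal E(A)\le\ell N+\frac{N-1}{a},
$$

*then $F_{\ell,m}(A)=F(A)+O(\log L)$.*

Call $(\ell,m)$ **admissible** for $A$ if both of the following hold:

- $\ell\le0$, or $A$ has no safe row;
- $m\ge0$, or $A$ has no safe column.

**Proposition 4.2.** *Assume (1) and fix $\ell,m\in\mathbb R$. On the event that $(\ell,m)$ is admissible for $W$,*

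$$
F_{\ell,m}(W)=F_{\ell,m}(G)+o_P(L).
$$

*Moreover, $F_{\ell,m}(G)\le O_P(L)$.*

With finite caps, such a comparison follows from Lindeberg's method. The work lies in removing the caps. A strategy that performs well against a capped opponent may leave a small fraction of replies exposed. Appendix B repairs every one of them by an affine map that loses little volume. Appendix C applies this repair to the leader's random strategy and to the follower's mean response.

## 5 Typical Behavior in Sparse Thermal Games

Define the random levels

$$
e_+=\begin{cases}(N-1)/a&\text{if }W\text{ has a safe row},\\+\infty&\text{otherwise},\end{cases}\qquad e_-=\begin{cases}-(M-1)/b&\text{if }W\text{ has a safe column},\\-\infty&\text{otherwise},\end{cases}
$$

and let $\operatorname{clip}(t)=\min\{e_+,\max\{e_-,t\}\}$.

**Theorem 5.1 (Clipping law).** *Under (1), for all fixed $a,b,\sigma>0$,*

$$
\mathcal E(W)=\operatorname{clip}(\mathcal E(G))+o_P(L), \tag{4}
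$$

$$
F(W)=F(G)+\int_0^1\big[\operatorname{clip}(\mathcal E(sG))-\mathcal E(sG)\big]\frac{ds}{s}+o_P(L). \tag{5}
$$

Once clipping sets in, the leading-order payoff depends only on the temperature and the number of actions of the player who owns the safe action. Raising the stakes $\sigma$ no longer changes it.

### 5.1 Perfect Rationality

Let $\operatorname{clip}_0$ be defined like $\operatorname{clip}$, with each finite level replaced by zero.

**Corollary 5.2.** *Under (1), $V(W)=\operatorname{clip}_0(V(G))+o_P(L)$.*

### 5.2 The Density Threshold

Let $n=\min(N,M)$. Each action of the player with $n$ actions has on average $p\max(N,M)$ nonzero entries. Let $\mathcal B$ be the event that this player has a safe action.

**Corollary 5.3.** *Assume (1). Suppose that $\gamma\neq1$ and $p\max(N,M)-2\log n\to\tau\in[-\infty,\infty]$. Then*

$$
\mathbb P(\mathcal B)\to1-\exp(-e^{-\tau/2}),
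$$

*and there is $c_\gamma>0$ such that $|V(G)|\ge c_\gamma\sqrt\sigma L$ whp. Moreover:*

1. *On $\mathcal B^c$, each of $F(W),\mathcal E(W),V(W)$ is within $o_P(L)$ of its Gaussian counterpart.*
2. *On $\mathcal B$, apart from an event of vanishing probability, $V(W)=0$. Up to $o_P(L)$, the payoff $\mathcal E(W)$ equals $\min\{\mathcal E(G),N/a\}$ if $\gamma<1$, and $\max\{\mathcal E(G),-M/b\}$ if $\gamma>1$. Furthermore,*

$$
|\mathcal E(W)-\mathcal E(G)|\ge\Big(c_\gamma\sqrt\sigma-\frac{\gamma^{1/2}}{a}-\frac{\gamma^{-1/2}}{b}\Big)L-o_P(L).
$$

*If instead $\gamma=1$, all three quantities are within $o_P(L)$ of their Gaussian counterparts for every $d\to\infty$.*

For $\gamma\ne1$, the Gaussian theory at all temperatures therefore extends down to degree $2\log n$ and no further. At the threshold, the normalized Nash value jumps between zero and its full Gaussian value.

## 6 Related Work

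**Random and Thermal Games.** The nested free energy and its replica analysis come from [1, 4]. Bosch [5] uses nested Gibbs measures to prove Gaussian comparison inequalities. Berg and Engel [2] computed the Gaussian Nash value by replicas, and Cosson and Massoulié [3] proved sharp bounds on its order. Zhou [6] obtained universal fluctuations for square games with a fixed symmetric entry law of finite variance. Here the entry law changes with the dimension, and the games may be rectangular. We know of no earlier determination of the density threshold, even at zero temperature.

**Universality and Sparse Matrices.** Our capped comparison is a standard use of Lindeberg's method [7]. Korada and Montanari [8] used it to compare sparse and dense models, and Han and Shen [9] proved a version for min-max problems on boxes. Random linear programs of bounded degree were studied in [10]. The role of safe actions resembles the role of zero rows and columns in the invertibility of sparse matrices [11].

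**Ideas Used in the Proofs.** The rounds of majority votes in Appendix B adapt the Kim–Roche construction for the binary perceptron [12]. We expose fresh entries in each round, where they use fresh coordinates. The closure and matching argument follows the construction of dual witnesses for LP decoding [13]. Inequality (3) is a two-temperature analogue of a bound of Kalai and Vempala [14].

## 7 Conclusion

For sparse sign payoffs of diverging degree, a never-losing action is the only obstruction to the Gaussian free energy, payoff and Nash value. Its effect is an explicit clipping of the payoff. Our results compare the sparse game with the Gaussian game itself, so they neither assume nor prove the replica formula of [1]. We have not treated strategy statistics, bounded degrees or non-uniform priors.

## Appendix A. Scaling Identities

The cited tools used in the appendices are stated in Appendix E.

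### A.1 Proof of Proposition 3.1

Differentiation gives $s\,\partial_sF(sA)=\mathcal E(sA)$. Since $\phi$ is convex, Prékopa's theorem shows that

$$
s^{N-1}e^{-aF(sA)}=\int_{s\mathcal X_N}e^{-a\phi(A^\top x)}dx
$$

is log-concave in $s$. Thus $F(sA)-\frac{N-1}a\log s$ is convex.

The same theorem, applied to $\int_{s\mathcal Y_M}e^{bh\cdot y}dy$, shows that $\phi(sh)+\frac{M-1}b\log s$ is concave. By Hölder's inequality, an integral of log-convex functions is log-convex. Hence $F(sA)+\frac{M-1}b\log s$ is concave.

These two facts give the bound on $\partial_s^2F$ and the monotonicity in (2). The Laplace principle gives $F(sA)/s\to V(A)$, which identifies both limits. ∎

### A.2 Proof of Lemma 4.1

Write

$$
e^{b\varphi_\infty(h)}=M\int_0^1e^{b\Psi_h(t)}dt,\qquad \Psi_h(t)=\phi(th)+\frac{M-1}b\log t+mM(1-t).
$$

The function $\Psi_h$ is concave, and $\Psi_h(1)=\phi(h)$. All payoffs are $O(L^3)$, so rescaling a strategy by $1-O(L^{-4})$ changes them by $o(1)$.

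Restricting to $t\ge1-L^{-4}$ gives $\varphi_\infty\ge\phi-O(\log L)$. Therefore

$$
e^{-aF_{\ell,m}(A)}\le L^{O(1)}\int_0^1\exp\Big(-a\Big[F(sA)-\frac{N-1}a\log s+\ell N(1-s)\Big]\Big)ds .
$$

The bracket is convex, and by hypothesis its derivative at $s=1$ is nonpositive. It is thus at least $F(A)$, so $F_{\ell,m}\ge F-O(\log L)$.

For the converse, $\Psi'_{A^\top X}(1)$ is $O(L^3)$ and has mean $\mathcal E(A)+\frac{M-1}b-mM\ge0$. So the set $\Omega=\{x:\Psi'_{A^\top x}(1)\ge-1\}$ has probability at least $cL^{-3}$ under the leader's law. On $\Omega$, concavity gives $\varphi_\infty\le\phi+O(\log L)$. Now restrict the integral defining $F_{\ell,m}$ to the points $sx$ with $x\in\Omega$ and $1-s\in[L^{-4},2L^{-4}]$. This gives $F_{\ell,m}\le F+O(\log L)$. ∎

## Appendix B. Repairing a Strategy

Here $A$ is drawn from either ensemble. All constants are uniform when the variance parameter ranges over $[\sigma/4,\sigma]$, and we continue to call it $\sigma$. In the Gaussian case set $d=L$. Put $q=404$.

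### B.1 Layers

Fix a small $\rho>0$ and let $\rho_t=2^{1-t}\rho$. Let $T$ be the first index with $\rho_T\le d^{-1/20}$. Set

$$
\epsilon_t=\rho_t^4\quad(1\le t<T),\qquad \epsilon_T=\sum_{t\ge T}\rho_t^4,\qquad \epsilon_0=1-\tfrac{16}{15}\rho^4 .
$$

These numbers sum to one. Decompose $A=A_0+\dots+A_T$ as follows.

- In the Gaussian case, the layers are independent, and $A_t$ carries a fraction $\epsilon_t$ of the variance.
- In the sparse case, each nonzero entry is independently assigned to layer $t$ with probability $\epsilon_t$.

Given the earlier layers, the entries of $A_t$ are independent and symmetric. In the sparse case, each cell that is still empty is filled with probability in $[p\epsilon_t,2p\epsilon_t]$, because $p\le1/2$. Write $\bar A_t=A_0+\dots+A_t$.

Let $K$ be fixed. Suppose that $x$ is independent of $A_t$ given the earlier layers, with $\|x\|_\infty\le K+1$ and $\|x\|_2\le R\sqrt N$ for some $R\ge1$. Since $\epsilon_td\to\infty$ uniformly in $t$, Rosenthal's inequality gives, for large $L$,

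$$
\|(A_t^\top x)_j\|_{L^{q+1}}\le CR\sqrt{\epsilon_t}. \tag{6}
$$

The constant does not depend on $K$. The bound $CR$ holds likewise for $\bar A_t^\top x$ when $x$ is independent of $\bar A_t$.

Write $\|A\|_{\infty\to1}=\max u^\top Av$, with the maximum over sign vectors. Bernstein's inequality, or the Gaussian tail bound, together with a union bound gives whp

$$
\|A\|_{\infty\to1}\le CL,\qquad\|A-A_0\|_{\infty\to1}\le C\rho^2L. \tag{7}
$$

**Lemma B.1 (Repair).** *Fix $m\in\mathbb R$ and $C_0>0$. For all sufficiently small $\rho$, the following holds for every fixed $K\ge1$. Let $x\in[0,K]^N$ and $z\in\mathbb R^M$ be random, and independent of the other layers given $A_0$. Put $h=A_0^\top x$, and assume*

$$
\|x\|_2\le\rho^{-1/2}\sqrt N,\qquad \#\{j:h_j>z_j\}\le\rho^{200}M,\qquad \mathbb E\sum_j(h_j-z_j)_+^q\le(C_0\rho^{-1/2})^qM .
$$

*With probability at least $1-\rho-o(1)$, either $m<0$ and $A$ has a safe column, or there are a diagonal matrix $D$ with diagonal entries in $(0,1]$, a vector $w\ge0$ and a set $J$ of columns such that:*

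**(a)** *$(A^\top(Dx+w))_j$ is at most $z_j+3\rho$ for $j\notin J$, and at most $m+\rho$ for $j\in J$.*

**(b)** *$\|w\|_1\le\rho N$, and $|\log\det D|+|J|+\sum_{j\in J}\sum_i|(A_0)_{ij}|=o(L)$.*

**(c)** *For every $x'\in[0,K]^N$, we have $\|x'-Dx'\|_1=o(L)$ and $\|A^\top(Dx'+w)-A_0^\top x'\|_1\le CK\rho^2L$.*

*The construction uses auxiliary independent coins. Once the layers and coins are fixed, $(D,w)$ takes at most $e^{\rho L}$ values as $(x,z)$ varies. In the Gaussian case, $D=I$ and $J=\emptyset$.*

We prove the lemma in two stages.

### B.2 Majority Rounds

Let $x^0=x$, $h^t=\bar A_t^\top x^t$ and $z^t=z+\sum_{s=1}^t\rho_s$. In round $t$, the exposed columns are

$$
S_t=\{j:h_j^{t-1}>z_j^{t-1}\}.
$$

Set $\Delta_i^t=\rho_t^2$ if $\sum_{j\in S_t}(A_t)_{ij}<0$, and $\Delta_i^t=0$ if this sum is positive. Break ties with a fair coin attached to $(i,t)$. Put $x^t=x^{t-1}+\Delta^t$.

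By "the past" we mean $x$, $z$, and the earlier layers and coins. Given the past, $\Delta^t$ is uniform on $\{0,\rho_t^2\}^N$. It is therefore independent of the past. Write

$$
h^t-h^{t-1}=A_t^\top x^{t-1}+\bar A_{t-1}^\top\Delta^t+A_t^\top\Delta^t=\xi^t-\kappa^t,\qquad \kappa^t=-\mathbb E[A_t^\top\Delta^t\mid\text{past}].
$$

**The noise.** By (6), the first term has coordinates of $L^q$ norm at most $C\rho^{-1/2}\rho_t^2$. The second has coordinates of norm at most $C\rho_t^2$, by the independence just noted. Each coordinate of the third is a sum of conditionally independent terms bounded by $\rho_t^2|(A_t)_{ij}|$. After centering, Rosenthal's inequality bounds its norm by $C\rho_t^2$. Hence

$$
\|\xi_j^t\|_{L^q}\le C\rho_t^{3/2}. \tag{8}
$$

**The drift.** For $j\notin S_t$ we have $\kappa_j^t=0$. For $j\in S_t$, let $\zeta_i=(A_t)_{ij}$ and $\omega_i=\sum_{l\in S_t\setminus\{j\}}(A_t)_{il}$. By symmetry,

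$$
\kappa_j^t\ge\frac{\rho_t^2}2\sum_i\mathbb E\big[|\zeta_i|\,\mathbf 1\{|\omega_i|<|\zeta_i|\}\mid\text{past}\big]\ge0 .
$$

In the Gaussian case, each summand is at least $c\sqrt{\epsilon_t/(L|S_t|)}$.

In the sparse case, $\omega_i$ is a lazy random walk with a nonnegative characteristic function, so its most likely value is zero. Chebyshev's inequality then gives it probability at least $c(1+p|S_t|)^{-1/2}$ of vanishing. Whp every column of $A$ has at least $N/4$ zero entries. Each cell that is still empty has conditional mean $\mathbb E|\zeta_i|\ge p\epsilon_t\sqrt{\sigma/d}$.

We have $\sqrt d\ge c\rho_t^{-10}$ for $t\le T$. So in both cases, if $|S_t|\le\rho_t^{200}M$, then

$$
\kappa_j^t\ge c\rho_t^6\min\{\sqrt d,\rho_t^{-100}\}\ge c\rho_t^{-4}\ge\rho_t^{-1}\qquad(j\in S_t).
$$

**The induction.** Given that bound on $|S_t|$, a column can belong to $S_{t+1}$ only if

$$
\xi_j^t>\rho_t\qquad\text{or}\qquad h_j^{t-1}-z_j^{t-1}>\rho_t^{-1}. \tag{9}
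$$

The drifts are always nonnegative, so $h^{t-1}-z^{t-1}\le h-z+\sum_{s<t}\xi^s$. By (8) and the hypothesis, the positive part of this vector has $L^q$ norm at most $C\rho_t^{-1/2}$ for a uniformly random coordinate. The expected number of columns satisfying (9) is therefore at most $C\rho_t^{q/2}M=C\rho_t^{202}M$. It exceeds $\rho_{t+1}^{200}M$ with probability at most $C\rho_t^2$.

Summing over $t$, with probability at least $1-\rho-o(1)$ we have $|S_t|\le\rho_t^{200}M$ for every $t\le T+1$. Put $S=S_{T+1}$ and $w^1=\sum_t\Delta^t$. Then

$$
|S|\le d^{-10}M,\qquad 0\le w^1\le2\rho^2,\qquad A^\top(x+w^1)\le z+2\rho\ \text{ outside }S .
$$

The number of possible sequences $(S_t)$ is at most

$$
\exp\Big(M\sum_t\rho_t^{200}\log(e\rho_t^{-200})\Big)\le e^{\rho L}.
$$

Every choice below is made by a fixed rule from $A$, $S$ and $w^1$. This proves the counting assertion.

If $S$ is empty, take $D=I$, $w=w^1$ and $J=\emptyset$. Then (7) completes the proof. This covers the Gaussian case, where $d^{-10}M<1$.

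### B.3 The Remaining Columns

Now let $A$ be sparse, with $d^{10}\le M$. Consider the bipartite graph of its nonzero entries. By Markov's inequality, whp the squared degrees sum to at most $d^3N$.

For a set $U$ of columns, let $\partial U$ be its set of neighboring rows. We claim that whp

$$
|\partial U|\ge\sum_{j\in U}\deg j-10|U|\qquad\text{whenever }|U|\le d^{-5}M. \tag{10}
$$

A violation with $|U|=u$ yields $r\le10u$ rows having at least $r+10u$ edges to $U$. Its probability is at most

$$
\binom Mu\sum_{r=1}^{10u}\binom Nr\binom{ru}{r+10u}p^{r+10u}\le10u\Big(\frac{eM}u\Big)^u\Big(\frac{Cd^2u}N\Big)^{10u}\le\Big(\frac{Cu}N\Big)^{5u}.
$$

The sum of these bounds over $1\le u\le d^{-5}M$ tends to zero, which proves (10).

**Closure.** We will choose a set $J_0\supseteq S$ with $|J_0|\le2d^{-10}M$. Starting from $J=J_0$, repeatedly add any column that has more than 20 neighbors in $\partial J$. Each addition increases $\sum_{j\in J}\deg j-|\partial J|$ by at least 21. By (10), the process stops with $|J|\le2|J_0|$.

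Put $Z=\partial J$. Every column outside $J$ has at most 20 neighbors in $Z$. Two applications of Cauchy–Schwarz give

$$
|Z|\le\sum_{j\in J}\deg j\le Cd^{-7/2}N,\qquad\sum_{i\in Z}\deg i\le Cd^{-1/4}N. \tag{11}
$$

Set $D_{ii}=1$ outside $Z$, and $D_{ii}=(\sum_{j\sim i}\deg j)^{-1}$ on $Z$. For each column, the $D_{ii}$ over its neighbors in $Z$ sum to at most one. So the rows in $Z$ contribute at most $K\sqrt{\sigma/d}=o(1)$ to any coordinate of $A^\top Dx$. By Jensen's inequality,

$$
|\log\det D|\le|Z|\log(d^3N/|Z|)=o(L).
$$

We take $w=w^1\mathbf 1_{Z^c}+w^2$, where $w^2$ is supported on $Z$ and is specified next.

**The case $m\ge0$.** Take $J_0=S$ and $w^2=0$. Columns in $J$ now have value $o(1)$. Every other column has changed by $O(K/\sqrt d)$ from its value under $x+w^1$. This proves (a).

**The case $m<0$.** If $pN<1.9\log M$, each column is independently safe with probability at least $M^{-0.96}$. A safe column then exists whp, and there is nothing to prove. So assume that $pN\ge1.9\log M$ and that no column is safe.

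Call a column *weak* if it has fewer than $\sqrt d$ negative entries. By the binomial lower tail, this has probability at most $e^{-0.49pN}\le M^{-0.93}$, even if one entry is ignored. If $pN\ge3\log M$, whp there are no weak columns. Otherwise $d=\Theta(\log M)$, and whp:

- all degrees are $O(d)$;
- there are at most $M^{0.1}$ weak columns;
- no two weak columns are within graph distance four, since the expected number of connecting paths is $O(Md^4M^{-1.86})$.

For each weak column, choose one row in which it has a negative entry. Give this row weight $|m|\sqrt{d/\sigma}$ in $w^2$. These weights lower every weak column by exactly $|m|$ and raise any other column by at most $|m|$. Let $J_0$ consist of $S$ and all neighbors of the chosen rows. It has the required size, and no column outside $J$ meets a chosen row.

By (10) and Hall's theorem, we can assign to each $j\in J$ all but at most ten of its neighbors, with no row assigned twice. Whenever row $i$ is assigned to column $j$ and $A_{ij}<0$, add $4|m|/\sqrt\sigma$ to $w_i^2$. These additional weights have the following effects:

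- A column in $J$ that is not weak changes by at most $4|m|(20-\sqrt d)/\sqrt d\le-2|m|$.
- A weak column rises by at most $O(d^{-1/2})$.
- A column outside $J$ changes by $O(d^{-1/2})$.

Thus every column in $J$ has value at most $m+o(1)$, and (a) follows.

In both cases $\|w^2\|_\infty\le C\sqrt d$, so (11) gives (b). The first part of (c) follows from $1-D_{ii}\le-\log D_{ii}$. For the second part, write

$$
A^\top(Dx'+w)-A_0^\top x'=(A-A_0)^\top x'+A^\top(w^1\mathbf 1_{Z^c})+A^\top\big((D-I)x'+w^2\big).
$$

By (7), the first two terms have $\ell_1$ norm at most $CK\rho^2L$. The third has norm at most $C\sum_{i\in Z}\deg i=o(L)$. ∎

## Appendix C. Proof of Proposition 4.2

Fix a small $\eta>0$. We choose constants in the following order, with $\rho_1$ and $\rho_2$ small enough for Lemma B.1.

1. Choose $K_1\ge1$ so that $\mathcal U_k=\{u\in(K_1\mathbb Z_+)^k:\|u\|_1\le k\}$ has at most $e^{\eta k}$ elements for every $k$.
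2. Choose $\rho_1\le\eta/2$. Put $R=\rho_1^{-1/2}$ and $K'=K_1+2\rho_1^{-200}$. Take $\rho_1$ so small that $R/\log K'$ is large enough for Section C.1.
3. Choose $\rho_2\le\eta/(K_1K')$.
4. Choose $K\ge\max\{K_1,\ 8\rho_2^{-200},\ 3/(a\rho_2)\}$.

Below, $c$ and $C$ do not depend on these choices. Write $\Gamma=\Gamma_{K,K'}$. Let $\Gamma^R$ be the same free energy with the leader restricted to $\|x\|_2\le R\sqrt N$.

Let $\widehat A$ denote $W$ or $G$. For $\rho\in\{\rho_1,\rho_2\}$, set

$$
\theta=(1+2\eta)\sqrt{\epsilon_0}\in[1+\eta,1+2\eta],
$$

and split $A=\widehat A/\theta$ into layers. For both ensembles and both values of $\rho$, the entries of $A_0$ have the same variance as those of $G_0=G/(1+2\eta)$.

### C.1 The Capped Game

The first three derivatives of $\Gamma$ and $\Gamma^R$ in any one entry are bounded by constants depending on $K$ and $K'$. Indeed, they are polynomials in Gibbs averages of the bounded variable $x_iy_j$. Also $\sum_{ij}\mathbb E|(A_0)_{ij}|^3=O(L/\sqrt d)$.

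Replace the entries one at a time by those of $G_0$ and use Taylor's formula. This changes the means by $o(L)$. The Efron–Stein inequality bounds the variances by $O(L)$. Thus

$$
\Gamma(A_0)=\mathbb E\Gamma(G_0)+o_P(L),\qquad\Gamma^R(A_0)=\mathbb E\Gamma^R(G_0)+o_P(L).
$$

We show that the two means agree to order $o(L)$. Restricting to $x\in[0,1/K']^N$ and using (7) gives $\Gamma^R(G_0)\le CL\log K'$ whp.

Next, restrict $y_j$ to $[1/2,1]$ when $h_j>0$ and to $[0,1/2]$ otherwise. Jensen's inequality gives

$$
\varphi_{K'}(h)\ge\sum_j\chi(h_j)-CL,\qquad\chi(t)=\frac t2+\frac{|t|}4 .
$$

On $\mathcal T=\{x\in\Sigma_N:\|x\|_2=R\sqrt N\}$, the sum $\sum_j\chi((G_0^\top x)_j)$ has mean at least $cRL$. By symmetrization and contraction, its largest deviation from the mean over $\mathcal T$ has expectation at most $C\,\mathbb E\sup_{\mathcal T}|g\cdot x|$, where $g$ is a standard Gaussian vector. This is at most $C\sqrt R\,L$, because

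$$
|g\cdot x|\le\sqrt R\,\|x\|_1+\|x\|_2\,\big\|(|g|-\sqrt R)_+\big\|_2 .
$$

The largest deviation is an $O(R\sqrt L)$-Lipschitz function of the standardized entries, so it concentrates within $o(L)$.

Since $\chi$ is positively homogeneous, whp $\varphi_{K'}(G_0^\top x)\ge cRL$ for every $x\in\Sigma_N$ with $\|x\|_2\ge R\sqrt N$. These points contribute at most $e^{CL-cRL}$ to the integral. By the choice of $\rho_1$, this is negligible compared with $e^{-CL\log K'}$. Consequently, with $\bar\Gamma=\mathbb E\Gamma(G_0)$,

$$
\Gamma(A_0)=\bar\Gamma+o_P(L),\qquad\Gamma^R(A_0)=\bar\Gamma+o_P(L),\qquad\bar\Gamma\le CL\log K'. \tag{12}
$$

### C.2 The Leader's Bound

Take $\rho=\rho_1$. Draw $x$ from the Gibbs measure $\pi$ of $\Gamma^R(A_0)$, and put $h=A_0^\top x$. Let $S^*$ index the $\lfloor\rho^{200}M\rfloor$ largest coordinates of $h$. Set

$$
\mu=\max\Big\{m,\ \min_{j\in S^*}h_j\Big\},\qquad z_j=\min\{h_j,\mu\}. \tag{13}
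$$

The first two hypotheses of Lemma B.1 hold by construction.

For the third, fix $j$ and $t>0$. Let $\pi_t$ be the Gibbs measure obtained by replacing $h_j$ with the constant $t$ inside $\varphi_{K'}$. It does not depend on column $j$. Since $\varphi_{K'}$ is increasing in $h_j$, the unnormalized density of $\pi$ with respect to $\pi_t$ is at most one on $\{h_j>t\}$ and at least one elsewhere. Hence, by (6),

$$
\mathbb E\,\pi(h_j>t)\le\mathbb E\,\pi_t(h_j>t)\le(CR/t)^{q+1}.
$$

Since $h_j-z_j\le(h_j-m)_+$, integrating this tail verifies the hypothesis.

Work on the event that $m\ge0$ or $A$ has no safe column. By Markov's inequality, outside an event of probability $2\rho+o(1)$, the repair succeeds for a set of $x$ of $\pi$-measure at least $1/2$. A single pair $(D,w)$ then works on a set $\Omega$ with $\pi(\Omega)\ge\frac12e^{-\rho L}$.

Fix $x\in\Omega$ and put $\tilde h=A^\top(Dx+w)-3\rho\mathbf 1$. Let $h'$ equal $h$ outside $J$ and $\max\{h,m\}$ on $J$. By (a), $\tilde h\le\min\{h',\mu\}$. We claim that

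$$
\varphi_\infty(\tilde h)\le\varphi_{K'}(h')+\eta M/b. \tag{14}
$$

Write $y\in\Sigma_M$ as $y'+u$, with $y'\in[0,K_1)^M$ and $u\in\mathcal U_M$. If $\mu=m$, move the weight $\|u\|_1$ to the outside option. If $\mu>m$, spread it evenly over $S^*$, where $h'\ge\mu$. The resulting vector lies in $\Sigma_M\cap[0,K']^M$, and its payoff under $h'$ is at least the payoff of $y$ under $\tilde h$. For each $u$ the map is a translation. Summing over $u$ proves (14).

By (b), $\|h'-h\|_1=o(L)$. Therefore

$$
\varphi_\infty\big(A^\top(Dx+w)\big)\le\varphi_{K'}(A_0^\top x)+C\eta L .
$$

In the integral defining $F_{\ell,m}(\widehat A)$, substitute $\hat x=(Dx+w)/\theta$ with $x\in\Omega$. Then $\widehat A^\top\hat x=A^\top(Dx+w)$. By (b) and (c), $\|\hat x\|_1\le N-1$ and $\big|\|\hat x\|_1-\|x\|_1\big|\le C\eta L$. It follows that $\Pi(\|\hat x\|_1)\le\Pi(\|x\|_1)+C\eta L$. The Jacobian is at least $e^{-C\eta L}$. We conclude that

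$$
F_{\ell,m}(\widehat A)\le\Gamma^R(A_0)+C\eta L. \tag{15}
$$

### C.3 The Follower's Bound

Take $\rho=\rho_2$, and let $\langle\cdot\rangle$ denote the leader's Gibbs average for $\Gamma(A_0)$. Define

$$
\bar y=\langle\nabla\varphi_{K'}(A_0^\top x)\rangle\in\Sigma_M\cap[0,K']^M,\qquad\lambda=-\langle\Pi'(\|x\|_1)\rangle\le\ell .
$$

Let $f_i$ be the marginal density of $x_i$ on $[0,K]$. For $N>K$ it is positive and continuously differentiable, and it is log-concave by Prékopa's theorem. Differentiating under the integral gives

$$
a\big(\lambda-(A_0\bar y)_i\big)=\int_0^Kf_i'=f_i(K)-f_i(0). \tag{16}
$$

We draw two conclusions from (16).

First, suppose that $\lambda-(A_0\bar y)_i>\rho$. Then $f_i(K)>3/K$. The mode of $f_i$ must lie in $[K/2,K]$, since otherwise $f_i$ would integrate to more than one. So $f_i$ is nondecreasing on $[0,K/2]$, and $\langle x_i\rangle\ge K/8$. Since $\sum_i\langle x_i\rangle\le N$, there are at most $8N/K\le\rho^{200}N$ such rows.

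Second, log-concavity gives $\int f_i'\le f_i'(0)/f_i(0)$. Let $\bar y^{(i)}$ be defined like $\bar y$, but conditionally on $x_i=0$. Then

$$
\lambda-(A_0\bar y)_i\le\ell-(A_0\bar y^{(i)})_i .
$$

The vector $\bar y^{(i)}$ is independent of row $i$ and has Euclidean norm at most $\sqrt{K'M}$. By (6), the right side has $L^q$ norm at most $C\sqrt{K'}\le C\rho^{-1/2}$.

We can now apply Lemma B.1 to $-A^\top$, with vector $\bar y$, cap $K'$, target $z=(\rho-\lambda)\mathbf 1$, and $-\ell$ in place of $m$. Work on the event that $\ell\le0$ or $A$ has no safe row. Outside an event of probability $\rho+o(1)$, we obtain $(D,w)$ satisfying (b), (c) and, because $\lambda\le\ell$,

$$
A(D\bar y+w)\ge\lambda-4\rho. \tag{17}
$$

Write any $x\in\Sigma_N$ as $x'+u$, with $x'\in[0,K_1)^N$ and $u\in\mathcal U_N$. Restrict the follower to the strategies $(Dy+w)/\theta$ with $y\in\Sigma_M\cap[0,K']^M$. These lie in $\Sigma_M$. By (c),

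$$
x'^\top A(Dy+w)\ge x'^\top A_0y-CK_1K'\rho^2L\ge x'^\top A_0y-C\eta L .
$$

The Jacobian and the change in the outside-option term cost at most $C\eta L$. Hence

$$
\varphi_\infty(\widehat A^\top x)\ge u^\top Aw+\varphi_{K'}(A_0^\top x'+DA^\top u)-C\eta L .
$$

Integrate over $x'$, and only then enlarge its range from $[0,K_1)^N$ to $[0,K]^N$. This gives

$$
e^{-aF_{\ell,m}(\widehat A)}\le e^{C\eta L}\sum_{u\in\mathcal U_N}e^{-aQ(u)},
$$

where

$$
Q(u)=u^\top Aw-\frac1a\log\int_{[0,K]^N}e^{-a[\Pi(\mathbf 1\cdot(x'+u))+\varphi_{K'}(A_0^\top x'+DA^\top u)]}dx' .
$$

By Prékopa's theorem, $Q$ is convex. Moreover $Q(0)=\Gamma(A_0)$, and by (17),

$$
\nabla Q(0)=A(D\bar y+w)-\lambda\mathbf 1\ge-4\rho .
$$

Thus $Q(u)\ge\Gamma(A_0)-4\rho N$ for all $u\in\mathcal U_N$, and

$$
F_{\ell,m}(\widehat A)\ge\Gamma(A_0)-C\eta L. \tag{18}
$$

Combining (12), (15) and (18) gives $|F_{\ell,m}(\widehat A)-\bar\Gamma|\le C\eta L$ whenever $(\ell,m)$ is admissible, outside an event of probability $O(\eta)+o(1)$. The number $\bar\Gamma$ is the same for both ensembles, and $G$ has no safe action whp. Since $\eta$ is arbitrary, the comparison follows. The last bound in (12) gives $F_{\ell,m}(G)\le O_P(L)$. ∎

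## Appendix D. The Clipping Law

### D.1 A Priori Bounds

**Lemma D.1.** *The quantities $V(W)$, $V(G)$ and $\sup_{0<s\le1}|F(sG)|$ are $O_P(L)$.*

*Proof.* Let $A$ be $W$ or $G$. Apply Lemma B.1 with $x=\mathbf 1$, $m=0$ and $z$ as in (13). The moment hypothesis follows from (6). For fixed $\rho$ we have $\mu=O_P(1)$, because $\mathbb E\|h\|_2^2\le CM$.

The repaired vector has total weight at least $N/2$, and all its column values are at most $\mu+3\rho$. Normalizing it gives $V(A)\le2M(\mu+3\rho)$. Since $\rho$ can be arbitrarily small, $V(A)\le O_P(L)$. Applying this to $-A^\top$ gives the lower bound.

In the Gaussian case $D=I$. So the second application produces $y^0\in\mathcal Y_M$ with $y^0\ge1/2$ and $Gy^0\ge-O_P(1)$. Restrict the follower to $y^0-\frac12\mathbf 1+\frac12\mathcal Y_M$ and use Jensen's inequality. This gives $\phi(h)\ge h\cdot y^0-CL$. Hence $\phi(sG^\top x)\ge-O_P(L)$, uniformly in $x\in\mathcal X_N$ and $s\le1$. The lower bound on $F(sG)$ follows.

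For $h=G^\top x$, convexity now gives

$$
\phi(sh)\le s\phi(h)+(1-s)\phi(0)\le\phi(h)+O_P(L).
$$

Thus $F(sG)\le F(G)+O_P(L)$. Finally, $F(G)\le O_P(L)$ by (3), Lemma 4.1 and Proposition 4.2, taking $\ell$ and $-m$ large. ∎

### D.2 Proof of Theorem 5.1

By Lemma D.1, we may fix a large $B$ and work on the event that $|V(W)|$ and $|V(G)|$ are below $B\min(N,M)$. Choose the outside options as follows:

- $\ell=0$ if $W$ has a safe row, and $\ell=B$ otherwise;
- $m=0$ if $W$ has a safe column, and $m=-B$ otherwise.

This pair takes only four values and is admissible for every $sW$. Put

$$
\mathcal I=\Big[mM-\frac{M-1}b,\ \ell N+\frac{N-1}a\Big].
$$

By (3), $\mathcal E(sW)\in\mathcal I$ for all $s\le1$. Let $s_*\in(0,1]$ be maximal such that $\mathcal E(sG)\in\mathcal I$ for all $s\le s_*$.

Suppose that $s_*<1$. Then $e_*=\mathcal E(s_*G)$ is an endpoint of $\mathcal I$. By (3) it is not an endpoint involving $B$, so it equals $e_+$ or $e_-$. By (2), $\mathcal E(sG)$ stays at or beyond this level for $s\ge s_*$. Therefore

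$$
|F(G)-F(s_*G)|\ge|e_*|\log(1/s_*).
$$

Lemma D.1 now gives $1/s_*=O_P(1)$. Whether or not $s_*<1$, we have

$$
\operatorname{clip}(\mathcal E(sG))=\mathcal E(\min\{s,s_*\}G)\qquad(0<s\le1). \tag{19}
$$

For each fixed $s>0$, Lemma 4.1 and Proposition 4.2 give $F(sW)=F(sG)+o_P(L)$ on the event $\{s\le s_*\}$. Apply this on a fine finite grid, and take the two largest grid points not exceeding $s_*$. Proposition 3.1 bounds the second derivatives near $s_*$ by $O_P(L)$. Comparing difference quotients and then refining the grid gives

$$
F(s_*W)=F(s_*G)+o_P(L),\qquad\mathcal E(s_*W)=\mathcal E(s_*G)+o_P(L). \tag{20}
$$

If $s_*=1$, this proves the theorem. If $s_*<1$ and $e_*=e_+$, then for $s\in[s_*,1]$, (2) and (3) give

$$
0\ge\mathcal E(sW)-e_+\ge\frac s{s_*}\big(\mathcal E(s_*W)-e_+\big)=-o_P(L).
$$

If $e_*=e_-$, the other half of (2) gives the same statement with the inequalities reversed. Thus $\mathcal E(sW)=e_*+o_P(L)$ uniformly on $[s_*,1]$. Together with (19), this proves (4). Integrating $\partial_sF(sW)=\mathcal E(sW)/s$ from $s_*$ to $1$ and using (20) proves (5). ∎

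### D.3 Proofs of the Corollaries

By (3), $|\mathcal E(A)-V(A)|\le N/a+M/b$ for every $A$. The finite clipping levels obey the same bound in absolute value. Since $V$ does not depend on the temperatures, taking $a$ and $b$ arbitrarily large in (4) proves Corollary 5.2.

For Corollary 5.3, suppose first that $\gamma<1$. The $N$ rows are independently safe, each with probability $(1-p/2)^M$. If $pM-2\log N\to\tau\in\mathbb R$, then $N(1-p/2)^M\to e^{-\tau/2}$. This gives the limit of $\mathbb P(\mathcal B)$. The cases $\tau=\pm\infty$ follow by monotonicity in $p$.

By Fact E.3, $V(G)\ge c_\gamma\sqrt\sigma L$ whp. If $M>2N$, we first discard columns, which can only lower the value of the unscaled game. By (3), the lower clipping level is then never crossed by any $\mathcal E(sG)$. Theorem 5.1 and Corollary 5.2 give part 1 and the payoff formula in part 2. The gap estimate follows from

$$
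\mathcal E(G)\ge V(G)-M/b,\qquad\mathcal E(W)\le N/a\quad\text{on }\mathcal B .
$$

If $\tau=+\infty$, then $\mathcal B$ has vanishing probability. Otherwise $pN\le(2\gamma+o(1))\log M$, so a safe column exists whp. A safe row and a safe column together force $V(W)=0$. The case $\gamma>1$ is the same with the two levels exchanged.

If $\gamma=1$, Fact E.3 gives $V(G)=o_P(L)$. By (3), clipping changes $\mathcal E(sG)$ by at most $s|V(G)|$. The corrections in (4), (5) and Corollary 5.2 are therefore $o_P(L)$. ∎

## Appendix E. Mathematical Preliminaries

**Fact E.1 (Prékopa [15]).** Every marginal of a log-concave function is log-concave.

**Fact E.2 (Rosenthal; see [16]).** For independent centered random variables $\zeta_i$ and $r\ge2$,

$$
\mathbb E\Big|\sum_i\zeta_i\Big|^r\le C_r\Big[\Big(\sum_i\mathbb E\zeta_i^2\Big)^{r/2}+\sum_i\mathbb E|\zeta_i|^r\Big].
$$

We also use the Bernstein, Efron–Stein, Gaussian concentration, symmetrization and contraction inequalities in their standard forms [16].

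**Fact E.3 (Cosson and Massoulié [3, Theorem 3.1]).** Let $N\le M\le2N$. Let $v$ be the min-max value, over probability vectors, of an $N\times M$ standard Gaussian matrix. There are universal constants $c_1,\dots,c_4>0$ such that, for every $t>0$, with probability at least $1-c_1e^{-c_2t^2}-c_3e^{-c_4N}$,

$$
\frac{\sqrt M-\sqrt N}{4N}-\frac tN\le v\le40\sqrt2\,\frac{\sqrt M-\sqrt N}{N}+\frac tN .
$$

In our scaling, $V(G)=\sqrt\sigma\,L^{3/2}v$. The case $N>M$ follows by negating and transposing the matrix.
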